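# The best worst-case path following error for a target point attached to a unicycle type vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article deals with a forward moving unicycle of minimal turning radius $r>0$. A target point, attached at longitudinal offset $a$ and lateral offset $b$, has to follow a path of curvature at most $1/R$. Assuming $r+|b|<R$, we show that the smallest asymptotic error which can be guaranteed on all such paths is exactly
$$\max\Big\{0,\ \sqrt{a^2+(r+|b|)^2}-R\Big\}.$$
A bounded feedback attains this value from every initial condition. It needs no knowledge of the path ahead if $a\ge0$, and uses the whole path if $a<0$. When $a<0$ and $a^2+(r+|b|)^2<R^2$, we also determine, up to $O(\varepsilon)$ as $\varepsilon\to0$, the length of path which must be known in advance to guarantee the error $\varepsilon$.

## 1 Introduction

In vehicle guidance, the point which has to stay on the path is often not the middle of the axle. It may be a point watched by a camera ahead of the vehicle, or a tool carried behind it. The forward velocity is usually imposed, so that steering is the only physical control.

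In [1], Laghrouche, Chitour, Harmouche and Ahmed consider a target point on the axis of a unicycle, at a distance $d$ ahead. They prove global asymptotic stability (GAS) of the path following error when the path curvature is bounded by $\kappa_{max}$ and $d\kappa_{max}<1$. The earlier dynamic inversion controller of [2] was local. In [3], the result of [1] is extended to a car under the same hypothesis, and it is observed that a circle of radius less than $d$ cannot be followed exactly. The theorems of [1,3] do not say what can be achieved when the hypothesis fails, and they do not include a prescribed steering limit.

In [4,5], sliding mode controllers respect a steering limit, for the axle point and from a neighbourhood of the path. In [6], a predictive controller is proposed for an agricultural implement, and it is reported that a method designed for a front point fails to converge for a rear one. A rear point is indeed a non-minimum phase output. Such outputs can be tracked by non-causal inversion [7], and a free timing along the path removes some of their limitations [8]. For linear systems, the benefit of a finite preview is quantified in [9,10].

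In this paper, the target point may be ahead of the axle, behind it or off the axis. The steering is limited, and we assume only $r+|b|<R$, where $R=1/\kappa_{max}$. Theorem 1 gives the exact optimal worst-case error and a global feedback which attains it. The situation of [1] is a case where this optimum is zero. Theorem 2 concerns rear points with $a^2+(r+|b|)^2<R^2$. It gives matching upper and lower bounds on the preview needed for a small error, for the nonlinear model and over all controllers. To our knowledge, both results are new.

Several of our tools are known. The velocity of the reference point is used as a second control, as in [1,11]. The reference vehicle is obtained from the bicycle equation [12], solved backwards for rear points as in [7]. The Lyapunov design with bounded feedback is of the kind used in [13], and comparing centres of rotation is an idea from circle following [14]. The additional difficulty here is that the optimal reference may use all of the available steering, which leaves no room for an additive correction.

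## 2 Vehicle model and reference trajectory

We identify the plane with $\mathbb C$ and write $\langle z_1,z_2\rangle=\operatorname{Re}(\bar z_1z_2)$. As in [1], angles are real numbers. A *path* is a curve $\gamma:\mathbb R\to\mathbb C$ such that
$$\gamma'=e^{i\vartheta},\qquad \vartheta'=\kappa,\qquad |\kappa|\le 1/R,$$
with $\kappa$ measurable. It may intersect itself. The vehicle $(X,\psi)$ and the abscissa $s$ of the reference point obey
$$\dot X=V_xe^{i\psi},\qquad \dot\psi=V_xv,\qquad \dot s=u.$$
The velocity $V_x$ is measured and lies between two positive constants. We take the distance travelled as the new time, so that $V_x=1$ from now on. The controls are *admissible* if $v$ is measurable with $|v|\le1/r$, $u\ge0$ is locally integrable, and $s(t)\to\infty$. The target point is
$$P=X+pe^{i\psi},\qquad p=a+ib.$$

A *controller* assigns admissible controls to each path and each initial state $(X,\psi,s)(0)$. It *guarantees the error* $\varepsilon$ if, for all paths and initial states,
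$$\limsup_{t\to\infty}|P(t)-\gamma(s(t))|\le\varepsilon .$$
It has *preview* $L$ if, for every $t$, modifying the path beyond $s(t)+L$ does not change the motion on $[0,t]$.

We suppose throughout that

**(H1)** $\quad\rho:=r+|b|<R.$

This places no restriction on $a$. In the setting of [1], where $b=0$ and no steering limit is prescribed, it is met by choosing $r$ small. Let us set
$$E=\max\big\{0,\sqrt{a^2+\rho^2}-R\big\},\qquad \ell=\operatorname{sgn}(a)\min\big\{|a|,\sqrt{R^2-\rho^2}\big\},\qquad \alpha_*=\arcsin\frac{|\ell|}R .$$
Then $\cos\alpha_*\ge\rho/R$, and $E=0$ if and only if $\ell=a$.

A *reference vehicle* is a solution of $dX_r/d\tau=e^{i\psi_r}$, $d\psi_r/d\tau=k$ on $\tau\ge0$, which satisfies one of the following conditions:

- (R1) $|k|\le1/r$, and $k$ is $K$-Lipschitz;
- (R2) $|k|\le\bar k$ for a constant $\bar k<1/r$.

We first construct a reference vehicle whose body point $\ell+ib$ lies exactly on the path. A prime denotes differentiation with respect to the abscissa $x$ of that point.

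**Lemma 1.** *For every path and every $x_0$, there is a reference vehicle, parameterized by $x\ge x_0$, such that*
$$X_r+(\ell+ib)e^{i\psi_r}=\gamma(x),\qquad |\vartheta(x)-\psi_r|\le\alpha_*,\qquad r/R\le\tau'\le2 .$$
*The constant $K$ or $\bar k$ depends only on $a,b,r,R$. If $a\ge0$, the construction up to $x$ uses only the path up to $x$.*

**Proof of Lemma 1.** For $\ell\neq0$, consider the equation
$$\alpha'=\kappa-\frac{\sin\alpha}{\ell}.$$
If $\ell>0$, the interval $[-\alpha_*,\alpha_*]$ is forward invariant, and we take $\alpha(x_0)=0$. If $\ell<0$, it is backward invariant. By Ascoli's theorem, a subsequence of the solutions with $\alpha(n)=0$, $n\to\infty$, then converges to a solution with values in this interval. In both cases we put $\Omega=\sin\alpha/\ell$. If $\ell=0$, we put $\alpha=0$ and $\Omega=\kappa$. Thus $|\Omega|\le1/R$ and $\ell\Omega=\sin\alpha$.

Define $\psi_r=\vartheta-\alpha$ and $X_r=\gamma-(\ell+ib)e^{i\psi_r}$. Then
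$$\psi_r'=\Omega,\qquad X_r'=(\cos\alpha+b\Omega)e^{i\psi_r}.$$
Hence $\tau'=\cos\alpha+b\Omega$ lies between $(\rho-|b|)/R=r/R$ and $2$, and $k=\Omega/\tau'$ satisfies $|k|\le1/r$.

If $\ell\ne0$, then $k$ is a smooth function of $\alpha\in[-\alpha_*,\alpha_*]$ and $|d\alpha/d\tau|\le2/r$, which gives (R1). If $\ell=0$, then $|k|\le1/(R-|b|)<1/r$, which gives (R2). ∎

The target point of this reference vehicle will be compared with a shifted point of the path. The shift is the constant
$$h=R\Big(\arctan\frac a\rho-\arctan\frac\ell\rho\Big).$$

**Lemma 2.** *For every $x\ge x_0$, one has $|X_r+pe^{i\psi_r}-\gamma(x+h)|\le E$.*

**Proof of Lemma 2.** If $E=0$, then $\ell=a$ and $h=0$, and Lemma 1 applies. Otherwise, let $\theta_*=\arctan(|a|/\rho)$, so that
$$Re^{i\alpha_*}=\rho+i|\ell|,\qquad (R+E)e^{i\theta_*}=\rho+i|a|,\qquad |h|=R(\theta_*-\alpha_*).$$
The distance to be estimated is the modulus of
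$$Z=|a|-|\ell|-\int_0^{|h|}e^{i\theta(l)}\,dl,\qquad \theta(l)=\vartheta(x+l\operatorname{sgn}a)-\psi_r(x).$$
We have $|\theta(l)|\le\alpha_*+l/R\le\theta_*<\pi/2$. Moreover,
$$|a|-|\ell|=\rho(\tan\theta_*-\tan\alpha_*)\ge\frac{\rho(\theta_*-\alpha_*)}{\cos^2\alpha_*}\ge|h|,$$
so $\operatorname{Re}Z\ge0$. Consequently, replacing $\theta(l)$ by $\alpha_*+l/R$ can only increase both $|\operatorname{Re}Z|$ and $|\operatorname{Im}Z|$. After this replacement, $Z$ equals
$$|a|-|\ell|+iR(e^{i\theta_*}-e^{i\alpha_*})=-iEe^{i\theta_*}.\qquad∎$$

We next define a feedback for an arbitrary reference vehicle. For its definition and analysis, we take $r$ as the unit of length.

Let $\eta=1/6$ in case (R1), and $\eta=\min\{1/6,(1-\bar k)/3\}$ in case (R2). Fix an odd nondecreasing $C^1$ function $G$ on $[-1,1]$, equal to $0$ on $[0,1-3\eta]$ and to $1$ on $[1-2\eta,1]$. Put
$$g=G(k),\qquad q=1-gk+i\frac{dg}{d\tau}.$$
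In case (R1), $|q|\le Q:=1+K\max|G'|$. In case (R2), $g=0$ and $q=Q:=1$. The errors are
$$\xi=\psi-\psi_r,\qquad z=X-X_r+ig\,(e^{i\psi}-e^{i\psi_r}).$$
Thus $z$ compares the positions when the reference turns gently, and the centres of the tightest turning circles when it turns sharply.

We use the notation
$$\sigma(\xi)=\frac{\xi}{\max(1,|\xi|)},\qquad S(\xi)=\frac{e^{i\xi}-1}{\xi},\qquad c=\frac{\eta}{2Q},\qquad N=\frac{cz}{\sqrt{1+|z|^2}},$$
with $S(0)=i$. Notice that $|S|\le1$ and $|S(\xi)-i|\le|\xi|/2$. Define successively
$$u_2=-\frac\eta2\sigma(\xi)-\langle N,qe^{i\psi_r}S(\xi)\rangle,\qquad m=1+gu_2-|k+u_2|,$$
$$u_1=-\min\{\langle N,e^{i\psi}\rangle,\ m\},\qquad \nu=1+gu_2+u_1 .$$
The control law is
$$v=\frac{k+u_2}{\nu},\qquad \dot\tau=\frac1\nu,\qquad \tau(0)=0. \tag{1}$$

With $\tau$ as the independent variable, one has $dX/d\tau=\nu e^{i\psi}$ and $d\psi/d\tau=k+u_2$. The error dynamics are therefore
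$$\frac{dz}{d\tau}=u_1e^{i\psi}+qe^{i\psi_r}S(\xi)\,\xi,\qquad \frac{d\xi}{d\tau}=u_2 . \tag{2}$$
We measure the error by $\Delta=|X-X_r|+r|\psi-\psi_r|$.

**Theorem 1.** *Assume (H1).*

*(i) Apply (1) to the reference vehicle of Lemma 1, with $x_0=s(0)-h$ and $s=x+h$. Then $|v|\le1/r$ and $3/8\le u\le3R/(2r)$, and system (2) is GAS with respect to $0$. For every $\Delta_0$, there exist $C,\lambda>0$, independent of the path, such that $\Delta(0)\le\Delta_0$ implies*
$$\Delta(t)\le C\Delta(0)e^{-\lambda t},\qquad |P(t)-\gamma(s(t))|\le E+C\Delta(0)e^{-\lambda t}.$$
*If $a\ge0$, this controller has preview $0$.*

*(ii) Let the path be a circle of radius $R$, travelled clockwise if $b\ge0$ and counterclockwise otherwise. Then every admissible motion satisfies*
$$\limsup_{t\to\infty}|P(t)-\gamma(s(t))|\ge E .$$

*Hence $E$ is the smallest error that a controller can guarantee.*

**Proof of Theorem 1.** Part (i) rests on the following lemma.

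**Lemma 3.** *For any reference vehicle, the law (1) satisfies $|v|\le1/r$ and $2/3\le\nu\le4/3$. If $\Delta(0)\le\Delta_0$, then $\Delta(t)\le C\Delta(0)e^{-\lambda t}$, where $C,\lambda>0$ depend only on $\Delta_0$, $r$, and $K$ or $\bar k$.*

*Proof of Lemma 3.* We keep $r=1$. Clearly $|u_2|\le\eta$. If $|k|\ge1-2\eta$, then $g=\operatorname{sgn}k$ and $m=1-|k|\ge0$. Otherwise, $m\ge1-|k|-2\eta\ge0$. Since $m\ge0$, we obtain
$$|u_1|\le\eta,\qquad u_1\langle N,e^{i\psi}\rangle\le-u_1^2,\qquad \nu-|k+u_2|=m+u_1\ge0 .$$
The bounds on $v$ and $\nu$ follow. The right side of (2) is bounded, measurable in $\tau$ and Lipschitz in $(z,\xi)$, so solutions are unique and global.

Consider the function
$$V=c\big(\sqrt{1+|z|^2}-1\big)+\frac{\xi^2}2 .$$
Along (2), the terms containing $q$ cancel, and
$$\frac{dV}{d\tau}=u_1\langle N,e^{i\psi}\rangle-\frac\eta2\xi\sigma(\xi)\le-u_1^2-\frac\eta2\xi\sigma(\xi). \tag{3}$$
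Thus $(z,\xi)$ stays in a bounded set determined by $\Delta_0$, on which $V$ is comparable with $\Delta^2$. All constants below depend only on the data listed in the lemma.

Let $J=[\tau_0,\tau_0+8\pi]$, let $\delta^2$ be the decrease of $V$ on $J$ with $\delta\ge0$, and let $N_0=N(\tau_0)$. From (3),
$$\|u_1\|_{L^2(J)}+\|\xi\|_{L^2(J)}\le C\delta. \tag{4}$$
By (2), we get $|N-N_0|\le C\delta$ on $J$, and therefore
$$\langle N,e^{i\psi}\rangle=\langle N_0,e^{i\psi_r}\rangle+O(\delta+|\xi|). \tag{5}$$
We claim that $|N_0|\le C\delta$. Let $l_0=1/(1+4K)$ in case (R1), and $l_0=1$ in case (R2).

**Case 1:** $|k|\le1-3\eta$ on an interval $I\subset J$ of length $l_0$.

Almost everywhere on $I$, we have $g=0$, $q=1$ and $m\ge2\eta\ge|N|$. Hence
$$u_1=-\langle N_0,e^{i\psi_r}\rangle+O(\delta+|\xi|),\qquad \frac{d\xi}{d\tau}=-\langle N_0,ie^{i\psi_r}\rangle+O(\delta+|\xi|).$$
By (4), there are $\tau_1$ in the first third of $I$ and $\tau_2$ in its last third at which $|\xi|\le C\delta$. Let $T=\int_{\tau_1}^{\tau_2}e^{i\psi_r}d\tau$. Integrating both relations gives
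$$|\langle N_0,T\rangle|+|\langle N_0,iT\rangle|\le C\delta .$$
Since $|T|\ge(l_0/3)\cos1$, the claim follows.

**Case 2:** there is no such interval.

Then we are in case (R1), where $1-3\eta=1/2$, and the Lipschitz bound forces $|k|>1/4$ on $J$. Hence $\psi_r$ is monotone on $J$ and makes at least a full turn, at speed at most $1$. As $m\ge0$, the positive parts of $u_1$ and $-\langle N,e^{i\psi}\rangle$ are equal. By (4) and (5),
$$2|N_0|\le\int_J\big(-\langle N_0,e^{i\psi_r}\rangle\big)_+\,d\tau\le C\delta ,$$
which proves the claim.

It follows that $|z|\le C\delta$ on $J$. By (4), $|\xi|\le C\delta$ at some point of $J$, where therefore $V\le C\delta^2$. Hence $V(\tau_0)\le(C+1)\delta^2$, that is,
$$V(\tau_0+8\pi)\le\frac{C}{C+1}V(\tau_0).$$
Since $V$ is nonincreasing and $\tau\ge3t/4$, the lemma is proved. ∎

Part (i) follows from Lemmas 1, 2 and 3, together with $u=1/(\nu\tau')$.

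For part (ii), we may assume $b\ge0$ by symmetry, and $E>0$, so that $a\ne0$. Write the circle as $\gamma=iRe^{i\vartheta}$, with $\vartheta(s)=-s/R$. Suppose that $|P-\gamma(s)|\le\varepsilon<E$ for all large $t$. Then $|P|\le R+\varepsilon$ for large $t$, and $X$ is bounded.

We first show that $|X|\le r+2b$ for large $t$. With $f=|X|^2$, one has
$$|P|^2=|Xe^{-i\psi}+ib|^2+a\dot f+a^2 . \tag{6}$$
When $|X|\ge r+2b$, the first term on the right is at least $\rho^2$, so
$$a\dot f\le(R+\varepsilon)^2-(R+E)^2<0 .$$
If $a>0$, then $f$ decreases at a fixed rate in this region, which proves the assertion. If $a<0$, entering this region would make $f$ grow without bound, which is impossible.

Next, suppose that $\gamma(s)=-Rpe^{i\psi}/|p|$ at some large time. Using $R+E=|p+ir|\le|p|+r$ and (H1), we would get
$$|X|\ge|\gamma(s)-pe^{i\psi}|-\varepsilon>R+|p|-E\ge2R-r>r+2b .$$
This has just been excluded. The continuous function $\vartheta(s)-\psi$ thus eventually avoids a fixed value modulo $2\pi$, and so it is bounded. Since $s\to\infty$, we conclude that $\psi\to-\infty$.

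Finally, let $\tilde p=a+i\rho$ and $Y=X-ire^{i\psi}$, so that $\dot Y=(1+rv)e^{i\psi}$. Put
$$W=-\frac{Ye^{-i\psi}}{\tilde p}=1-\frac{Pe^{-i\psi}}{\tilde p}.$$
For large $t$, we have $|W-1|\le(R+\varepsilon)/(R+E)<1$. Hence $\operatorname{Re}(1/W)>0$, and the principal logarithm of $W$ is bounded. From $\dot W/W=-(1+rv)/(\tilde pW)-iv$, we obtain
$$\frac d{dt}\Big[\rho\psi-\operatorname{Re}(\tilde p\log W)\Big]=(1+rv)\operatorname{Re}\frac1W\ge0 .$$
So $\psi$ is bounded below, which is a contradiction. ∎

**Remark 1.** When $E=0$, the direction of motion of the target point also converges exponentially to that of the path. Indeed, $\dot P=e^{i\psi}(1+ipv)$ and $v-k=O(\Delta)$, while $e^{i\psi_r}(1+ipk)=e^{i\vartheta}/\tau'$.

**Remark 2.** For $p=d>0$, the hypothesis $d\kappa_{max}<1$ of [1] says that $E=0$ for some $r>0$. Theorem 1 shows that the steering limit $1/r=\kappa_{max}/\sqrt{1-d^2\kappa_{max}^2}$ is sufficient, with no margin. If $d\ge R$, letting $r\to0$ gives errors arbitrarily close to $d-R$. Even unlimited steering cannot do better: on the circle, an eventual error at most $\varepsilon<d-R$ would keep $\dot f$ below a negative constant, by (6).

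## 3 Rear target point and finite preview

For $a<0$, the controller of Theorem 1 uses the whole path. We now determine how much of it is needed, under the hypothesis

**(H2)** $\quad a<0$ and $a^2+\rho^2<R^2$.

Let $L^*(\varepsilon)$ be the infimum of the previews of the controllers which guarantee the error $\varepsilon$. Put $\mu=|a|/R$. For small $\varepsilon>0$, define $A,B\in(0,\pi/2)$ and $\Lambda(\varepsilon)$ by
$$\sin A=\mu-\frac\varepsilon{|a|},\qquad \sin B=\mu+\frac\varepsilon{|a|},$$
$$\Lambda(\varepsilon)=|a|\int_{-A}^{A}\frac{d\chi}{\sin B-\sin\chi}=\frac{|a|}{\cos B}\ln\frac{\sin(B+A)}{\sin(B-A)}. \tag{7}$$

**Theorem 2.** *Assume (H2). As $\varepsilon\to0$,*
$$L^*(\varepsilon)=\Lambda(\varepsilon)+O(\varepsilon)=\frac{|a|}{\sqrt{1-\mu^2}}\ln\frac{|a|\mu(1-\mu^2)}{\varepsilon}+o(1),$$
*with constants depending only on $a,b,r,R$. In particular, no finite preview guarantees the error $0$. As $L\to\infty$, the infimum of the errors that can be guaranteed with preview $L$ is*
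$$(1+o(1))\,|a|\mu(1-\mu^2)\exp\Big(-\frac{\sqrt{1-\mu^2}}{|a|}L\Big).$$

**Proof of Theorem 2.** We take $|a|$ as the unit of length, so that $p=-1+ib$ and $|\kappa|\le\mu$. By (7), $\Lambda=F_1\ln(1/\varepsilon)+F_2$, with $F_1,F_2$ analytic near $\varepsilon=0$. Their values at $0$ give the stated expansion of $\Lambda$. Moreover, $d\Lambda/d\varepsilon=O(1/\varepsilon)$, so
$$\Lambda(\varepsilon+O(\varepsilon^2))=\Lambda(\varepsilon)+O(\varepsilon). \tag{8}$$
The last two assertions follow by inverting the expansion of $L^*$. It remains to prove $L^*=\Lambda+O(\varepsilon)$.

Put
$$w(\beta)=\cos\beta-b\sin\beta,\qquad n(\beta)=\frac{\sin\beta+b\cos\beta}{w(\beta)}.$$
By (H2), we can fix $\alpha_1\in(0,\pi/2)$ such that
$$\sin\alpha_1>\mu,\qquad w_1:=\cos\alpha_1-|b|\sin\alpha_1>r\sin\alpha_1 . \tag{9}$$
Then $w\ge w_1$ on $[-\alpha_1,\alpha_1]$, and $w\le-w_1$ on $[\pi-\alpha_1,\pi+\alpha_1]$. We take $\varepsilon$ small enough that $B\le\alpha_1$.

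Both bounds use the same coordinates. Suppose that the track of a vehicle is written as
$$X=\gamma(x)-pe^{i(\vartheta(x)-\beta(x))}, \tag{10}$$
and define $y$ by
$$\beta'=\kappa+\sin\beta+y. \tag{11}$$
Differentiating (10) gives
$$X'=e^{i(\vartheta-\beta)}\big(w(\beta)-by-iy\big). \tag{12}$$
The heading is therefore $\psi=\vartheta-\beta+\phi$, with $\phi=\arg(w-by-iy)$. Assume that $w(\beta)\ge w_1/2$ and that one of $y,\phi$ is $O(\varepsilon)$. Then both are, and $y=-w\phi+O(\varepsilon^2)$. Since $ipe^{-i\beta}=-w(n+i)$, we obtain
$$P-\gamma(x)=pe^{i(\vartheta-\beta)}(e^{i\phi}-1)=e^{i\vartheta}\big(n(\beta)+i\big)y+O(\varepsilon^2). \tag{13}$$
Thus $y$ is the lateral error to first order, and it acts as a control in (11).

The first of the next two lemmas solves this scalar problem with finite preview. The second shows that every accurate motion solves it too.

**Lemma 4.** *Let $1\le M\le1/\varepsilon$ and $L=\Lambda(\varepsilon)+M\varepsilon$. For every path and every $x_0$, (11) has a Lipschitz solution $(\beta,y)$ on $[x_0,\infty)$ with*
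$$y(x_0)=0,\qquad|\beta|\le B,\qquad|y|\le\varepsilon,\qquad|y'|\le C/M,$$
*where $C$ is independent of $M$, $\varepsilon$ and the path. Its values up to $x$ depend only on the path up to $x+L$.*

**Lemma 5.** *Let $\varepsilon$ be small, and let an admissible motion satisfy $|P-\gamma(s)|\le\varepsilon$ for $t\ge t_0$. Then, for $t\ge t_0$, it has the form (10)–(11), where $x(t)=s(t)+O(\varepsilon)$ is increasing, and*
$$|\beta|<\pi/2,\qquad |y|\le\varepsilon+O(\varepsilon^2).$$
*The values of $x$ and $\beta$ at time $t$ depend only on $X(t)$, $s(t)$ and the path on $[s(t)-1,s(t)+1]$.*

*Proof of Lemma 4.* For $x\le x_1$, let $D(x;x_1)$ and $U(x;x_1)$ solve
$$D'=\kappa+\sin D+\varepsilon,\quad D(x_1;x_1)=A,\qquad U'=\kappa+\sin U-\varepsilon,\quad U(x_1;x_1)=-A .$$
By backward invariance, $-B\le D\le A$ and $-A\le U\le B$. We shall keep $\beta$ between
$$D_L(x)=D(x;x+L)\qquad\text{and}\qquad U_L(x)=U(x;x+L).$$

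Consider first the gap $\Gamma=U-D$, as a function of $l=x_1-x$. It starts at $-2A$, and
$$\frac{d\Gamma}{dl}=2\varepsilon+\sin D-\sin U .$$
While $\Gamma\le0$, we have $-A\le U\le D\le A$. Among the subintervals of $[-A,A]$ of a given length, the integral of the cosine is smallest on those at the ends. Hence $\sin D-\sin U\ge\sin A-\sin(A+\Gamma)$, and $\chi=A+\Gamma$ satisfies
$$\frac{d\chi}{dl}\ge\sin B-\sin\chi .$$
By (7), $\Gamma$ reaches $0$ at some $l\le\Lambda$. Afterwards it stays nonnegative, with $d\Gamma/dl\ge2\varepsilon-\Gamma$. Therefore
$$\Gamma_L:=U_L-D_L\ge2\varepsilon(1-e^{-M\varepsilon})\ge M\varepsilon^2. \tag{14}$$

We next estimate the effect of moving the horizon. For $x_2>x_1$, we have $0\le A-D(x_1;x_2)\le3(x_2-x_1)$. Two solutions with values in $[-B,B]$ keep their order, and approach each other backwards at rate at least $\cos B$. Thus
$$0\le D(x;x_1)-D(x;x_2)\le3(x_2-x_1)e^{-(x_1-x)\cos B}.$$
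The same holds for $U(x;x_2)-U(x;x_1)$. By (7), $e^{-L\cos B}=O(\varepsilon)$. Hence $D_L$ and $U_L$ are Lipschitz, and almost everywhere
$$D_L'=\kappa+\sin D_L+\varepsilon-j_1,\qquad U_L'=\kappa+\sin U_L-\varepsilon+j_2,\qquad 0\le j_1,j_2\le C\varepsilon . \tag{15}$$

Now solve (11) with
$$y=\varepsilon\,\frac{U_L+D_L-2\beta}{\Gamma_L},\qquad \beta(x_0)=\frac{U_L(x_0)+D_L(x_0)}2 .$$
By (14), this equation is Lipschitz in $\beta$. By (15), $D_L$ is a subsolution and $U_L$ is a supersolution. So $D_L\le\beta\le U_L$, which gives $|\beta|\le B$ and $|y|\le\varepsilon$.

Finally, any two of $\beta',D_L',U_L'$ differ by at most $\Gamma_L+C\varepsilon$. Using (14) and $\varepsilon\le1/M$, we get
$$|y'|\le3\varepsilon\,\frac{\Gamma_L+C\varepsilon}{\Gamma_L}\le\frac{3+3C}M .\qquad∎$$

*Proof of Lemma 5.* Since $X-\gamma(s)=-pe^{i\psi}+O(\varepsilon)$, we can write
$$X-\gamma(s)=-p\,e^{\zeta+i(\vartheta(s)-\hat\beta)},$$
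with $\zeta,\hat\beta$ real and absolutely continuous. Here $\zeta=O(\varepsilon)$ and $e^{i\psi}=e^{i(\vartheta(s)-\hat\beta)}+O(\varepsilon)$. Differentiation gives
$$(1-ib)\big(\dot\zeta+i(\kappa u-\dot{\hat\beta})\big)=1-ue^{i\hat\beta}+O(\varepsilon)(1+u),$$
from which
$$\dot{\hat\beta}+b\dot\zeta=u(\kappa+\sin\hat\beta)+O(\varepsilon)(1+u), \tag{16}$$
$$(1+b^2)\dot\zeta=1-u\,w(\hat\beta)+O(\varepsilon)(1+u). \tag{17}$$

We claim that $\hat\beta$ stays in $(-\alpha_1,\alpha_1)$ modulo $2\pi$. Suppose instead that $\hat\beta(t_1)\in[\alpha_1,2\pi-\alpha_1]$ for some $t_1\ge t_0$. Consider the time interval starting at $t_1$ during which $s$ increases by
$$l_1=1+\frac{\pi}{\sin\alpha_1-\mu}.$$
Integrating (17) shows that its duration is $O(1)$. Integrating (16) and applying Gronwall's lemma then gives $\hat\beta(t)=\bar\beta(s(t))+O(\varepsilon)$ on this interval, where $\bar\beta'=\kappa+\sin\bar\beta$ and $\bar\beta(s(t_1))=\hat\beta(t_1)$.

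By (9), $\bar\beta$ enters $[\pi-\alpha_1,\pi+\alpha_1]$ within the length $l_1-1$, and stays there. On the last unit of length, (17) shows that $(1+b^2)\zeta$ increases by at least $w_1-O(\varepsilon)$. This contradicts $\zeta=O(\varepsilon)$. We may thus take $|\hat\beta|<\alpha_1$.

Now consider the $C^1$ function $F(t,x)=|X(t)-\gamma(x)|^2-|p|^2$. At $x=s(t)$, we have
$$F=O(\varepsilon),\qquad \partial_xF=-2e^{\zeta}w(\hat\beta)\le-\tfrac32w_1 .$$
Since $\partial_xF$ is uniformly Lipschitz in $x$ for $|x-s(t)|\le1$, there is a constant $c_0\in(0,1]$ such that $\partial_xF\le-w_1$ for $|x-s(t)|\le c_0$. In this interval, $F$ has a unique zero $x(t)=s(t)+O(\varepsilon)$. At this zero,
$$\partial_tF=2\langle X-\gamma(x),e^{i\psi}\rangle=2+O(\varepsilon).$$
By the implicit function theorem, $x(t)$ is $C^1$ and $\dot x>0$.

Hence (10) holds with a locally Lipschitz $\beta=\hat\beta+O(\varepsilon)$, and with $\phi=O(\varepsilon)$. In particular $|\beta|<\pi/2$ and $w(\beta)\ge w_1/2$. The component of $\gamma(s)-\gamma(x)$ along $ie^{i\vartheta(x)}$ is $O(\varepsilon^2)$. By (13), that of $P-\gamma(s)$ is then $y+O(\varepsilon^2)$, which gives the bound on $y$. ∎

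**Upper bound.** Take $(\beta,y)$ from Lemma 4 with $x_0=s(0)$, and define $X_r$ by (10). Let $\psi_r=\vartheta-\beta+\phi$ be its heading, and set
$$s=x+n(\beta)y .$$
Since $\varepsilon\le1/M$, equations (11) and (12) give
$$\tau'=w(\beta)+O(\varepsilon),\qquad\psi_r'=-\sin\beta+O(1/M),\qquad s'=1+O(1/M).$$
By (9), we can fix $M$ so large that, for all small $\varepsilon$, (R2) holds and $1/2\le s'\le2$.

By Lemma 3, the law (1) then gives admissible controls, and $\Delta\to0$ from every initial state. By (13), this controller guarantees the error $\varepsilon+C_1\varepsilon^2$, for some constant $C_1$. As $s=x+O(\varepsilon)$, it has preview $\Lambda(\varepsilon)+O(\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon-C_1\varepsilon^2$ and using (8), we obtain $L^*(\varepsilon)\le\Lambda(\varepsilon)+O(\varepsilon)$.

**Lower bound.** Consider a controller with finite preview $L\ge1$ which guarantees the error $\varepsilon$, and fix the initial state.

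There exist a path $\gamma_0$ and a time $t_0$ with the following property: on every path which coincides with $\gamma_0$ up to $s(t_0)+L$, the error is at most $\varepsilon+\varepsilon^2$ for all $t\ge t_0$. Indeed, suppose the contrary. Given any path and time, we could then modify the unseen part of the path so that the error exceeds $\varepsilon+\varepsilon^2$ at that time or later. After this event, we wait until both $t$ and $s$ have increased by at least $1$, and repeat. Each modification preserves the earlier motion. On the limiting path, the error exceeds $\varepsilon+\varepsilon^2$ at arbitrarily large times, which is a contradiction.

Let $\gamma_1$ be the continuation of $\gamma_0$ beyond $s(t_0)+L$ with curvature $-\mu$. Along $\gamma_1$, choose $t_1$ with $s(t_1)\ge s(t_0)+L+1$. Let $\gamma_2$ coincide with $\gamma_1$ up to $x_2=s(t_1)+L$, and have curvature $+\mu$ afterwards. The two motions coincide up to $t_1$.

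Lemma 5 gives solutions $\beta_1,\beta_2$ of (11) for these two paths. They take values in $(-\pi/2,\pi/2)$, with $|y|\le\tilde\varepsilon=\varepsilon+O(\varepsilon^2)$, and they agree at $x_1=x(t_1)=s(t_1)+O(\varepsilon)$. Let $\tilde A,\tilde B$ be the angles associated with $\tilde\varepsilon$.

For $x\ge x_1$, we have $\beta_1'\le\sin\beta_1-\sin\tilde A$. If $\beta_1(x_1)<\tilde A$, then $\beta_1$ would decrease at a fixed rate and reach $-\pi/2$. Hence $\beta_2(x_1)=\beta_1(x_1)\ge\tilde A$. In the same way, $\beta_2'\ge\sin\beta_2+\sin\tilde A$ for $x\ge x_2$, which forces $\beta_2(x_2)\le-\tilde A$.

So $\beta_2$ crosses from $\tilde A$ to $-\tilde A$ within $[x_1,x_2]$, where it satisfies
$$\beta_2'\ge-(\sin\tilde B-\sin\beta_2).$$
By (7), this requires $x_2-x_1\ge\Lambda(\tilde\varepsilon)$. By (8), we conclude that $L\ge\Lambda(\varepsilon)-O(\varepsilon)$. A controller with preview less than $1$ also has preview $1$, so this inequality excludes it for small $\varepsilon$. ∎

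**Remark 3.** The lower bound does not use the steering limit, and $\Lambda$ depends on neither $r$ nor $b$. Under (H2), stronger steering can therefore save at most $O(\varepsilon)$ of preview.

## 4 Numerical examples

The following values are evaluations of the formulas above, not simulations.

Take $R=10$ m, $r=6$ m and $b=0$. The error can be driven to zero on every path if and only if $|a|\le8$ m, the value $8$ m included. For $a=12$ m, which is outside the range of [1], the optimal error is $E=\sqrt{180}-10\approx3.42$ m. It is obtained with $\ell=8$ m and $h\approx1.80$ m.

Take now a tool $3$ m behind the axle, with $R=5$ m and $r+|b|<4$ m. For $\varepsilon=1$ cm, the main term of the required preview is $\Lambda\approx17.9$ m. Asymptotically, each further factor of ten in accuracy costs $3.75\ln10\approx8.6$ m of preview.

## 5 Conclusion

Under the hypothesis $r+|b|<R$, we have found the exact worst-case asymptotic error for a target point attached to a unicycle with limited steering, together with a global feedback which attains it. This replaces the condition $d\kappa_{max}<1$ of [1] by an optimal result for every longitudinal offset. For rear points satisfying (H2), the preview needed for a small error $\varepsilon$ has been determined up to $O(\varepsilon)$. The case $r+|b|\ge R$, and finite preview for rear points when (H2) fails, are not treated here.
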